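# Universal Confidence Sets – Nonempty Subset-Approximations and Estimation of the Growth Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vogel observed that relaxation yields supersets of the solution set of a stochastic program, while the corresponding subsets are usually empty. We ask when any method can return a nonempty set of exact solutions, and how closely any method can estimate the growth function. We consider expectations of convex 1-Lipschitz functions on a known compact convex set in $\mathbb R^d$, and require an error probability of at most $e^{-\kappa}$, $\kappa\ge3$, for every distribution of these functions. A subset-approximation can be nonempty with probability $1/2$ only at a unique sharp minimum. If this minimum has slope $s\le1/10$, the worst-case number of observations needed is of order $\kappa/s^2+(d\kappa^2)^{1/3}/s$, apart from an additive term $\log(1+sd)/s^2$ in our upper bound. We also treat the radius of a level set around a given nearly optimal point, where $s$ is now the ratio of level to radius. From the same sample size on, $n$ observations bound this radius within a factor of order $\max\{1,\sqrt{d/(ns)}\}$. In the worst case no method attains a smaller order.

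**Keywords:** universal confidence sets, subset-approximation, growth function, sharp minimum, relaxation

**MSC:** 90C15, 90C31, 62F25, 62C20

## 1 Introduction

In [18] Vogel derived confidence sets for solution sets from concentration-of-measure results and a known growth function. In [19] she proposed two ways to do without this knowledge. The first is to estimate the inverse growth function. Her estimate does not fall below a benchmark, with prescribed probability, but it is not examined how far above the benchmark it lies. The second is to relax inequalities. This yields superset-approximations, whose quality could be judged by subset-approximations. For the solution set, however, the subsets obtained in this way are usually empty.

In the present paper we investigate whether these limitations belong to the methods or to the problem. Can a valid subset-approximation for the solution set be nonempty? By which factor must a valid estimate of the inverse growth function overshoot? We answer both questions for convex Lipschitz sample functions and a known constraint set.

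Nonempty subset-approximations exist precisely at unique sharp minima. For a fixed small slope and a fixed error probability, the worst-case sample size they require has the order $d^{1/3}$. Estimating the inverse growth function up to a constant factor requires the order $d$. Both orders are attained by a single relaxed inequality, which does not use the slope.

For sharp minima it is known that the approximate problem eventually has the exact solution [16]. The sample sizes in [15, Chapter 5] are linear in $d$ and presuppose the slope. For general convex Lipschitz problems, Feldman [7] showed that solutions of the approximate problem can be poor unless $n$ is of order $d$. Carmon, Livni and Yehudayoff [5] proved that, up to a logarithm, $d/\varepsilon+1/\varepsilon^2$ observations make all its approximate solutions $O(\varepsilon)$-optimal on the unit ball. At a sharp minimum their result makes the relaxed solution set small after about $d/s+1/s^2$ observations. We replace $d$ by $d^{1/3}$ and show that no confidence procedure can do better.

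Statistical checks of optimality conditions go back at least to [8]. Dimension-dependent bounds for finding nearly stationary points, without a certificate, are given in [1]. Our confidence set is of the sample-splitting type studied by Takatsu and Kuchibhotla [17], and we claim no novelty for this type of construction. Our contribution is the bound for its size and the matching lower bounds. We do not discuss computational cost.

The paper is organized as follows. Section 2 introduces the model and the benchmark, and section 3 the relaxation. In section 4 we bound the resulting estimate of the growth function. Section 5 deals with subset-approximations, and section 6 with lower bounds for arbitrary methods.

## 2 Universal Confidence Sets

Let $\Gamma\subset\mathbb R^d$ be a known nonempty compact convex set. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. Let $\mathcal F$ be the set of convex 1-Lipschitz functions $F:\mathbb R^d\to\mathbb R$ with $F(0)=0$, endowed with locally uniform convergence. We observe independent functions $F_1,\dots,F_n$ with an unknown distribution $P$ on $\mathcal F$. The true and the approximate problem are

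$$\min_{x\in\Gamma}f_0(x),\quad f_0:=EF,\qquad\text{and}\qquad\min_{x\in\Gamma}f_n(x),\quad f_n:=\frac1n\sum_{i=1}^nF_i .$$

Integrands $F(x,\xi)$ that are convex and $L$-Lipschitz in $x$ are covered after subtracting $F(0,\xi)$ and dividing by $L$. The optimal value and the solution set of the true problem are $\Phi_0$ and $\Psi_0$. The letters $c,C$ denote positive absolute constants, which may differ between statements.

Let $z\in\Gamma$ be a candidate solution, chosen independently of the sample. For $b\ge0$ our *benchmark* is

$$R_0(b):=\max\{|x-z|:\ x\in\Gamma,\ f_0(x)-f_0(z)\le b\}.$$

If $\Psi_0=\{z\}$, then $R_0$ is the smallest possible inverse growth function. In all cases $\Psi_0\subset B(z,R_0(0))$.

**Definition.** Let $\kappa\ge1$. Sets $\Psi^{sub},\Psi^{sup}\subset\Gamma$ and a number $\hat R$, computed from the sample, are called *subset-approximation*, *superset-approximation* and *upper estimate for $R_0(b)$*, respectively, if for **every** $P$

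$$P^n\{\Psi^{sub}\setminus\Psi_0\ne\emptyset\}\le e^{-\kappa},\qquad P^n\{\Psi_0\setminus\Psi^{sup}\ne\emptyset\}\le e^{-\kappa},\qquad P^n\{\hat R<R_0(b)\}\le e^{-\kappa}.$$

The first two are the notions of [19] with tail behavior function $e^{-\kappa}$. Requiring them for every $P$ expresses that nothing else is known about the true problem. All events concerning such procedures are assumed to be measurable.

The quality of a procedure will be measured under the following condition, where $0<s\le1$ and $r\ge0$:

**(G)** $\quad f_0(x)-f_0(z)\ge s\,(|x-z|-r)$ for all $x\in\Gamma$.

It implies $R_0(b)\le r+b/s$. If (G) holds with $r=0$, we call $z$ a *sharp minimum with slope $s$*; it is then the only solution. We abbreviate

$$A:=\max\Big\{1,\sqrt{\frac d{ns}}\Big\},\qquad N:=\frac{\kappa}{s^2}+\frac{(d\kappa^2)^{1/3}}{s},\qquad N^+:=N+\frac{\log(1+sd)}{s^2}.$$

The numbers $N$ and $N^+$ have the same order if $\kappa\ge\log(1+d)$ or $s\ge d^{-1/3}\log(1+d)$.

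## 3 Relaxation

Let $n\ge2$. Put $Z_i(x):=F_i(x)-F_i(z)$ and $\sigma_n(x)^2:=\frac1n\sum_iZ_i(x)^2$. We relax the inequality in the benchmark by

$$\beta_{n,\kappa}(x):=3\sigma_n(x)\sqrt{\frac\kappa n}+\frac{19\kappa}{n}|x-z|$$

and define

$$R_{n,\kappa}(b):=\max\{|x-z|:\ x\in\Gamma,\ f_n(x)-f_n(z)\le b+\beta_{n,\kappa}(x)\}.$$

**Lemma 1.** (i) For each $b\ge0$, $R_{n,\kappa}(b)$ is an upper estimate for $R_0(b)$.

(ii) $\Psi^{sup}_{n,\kappa}:=\Gamma\cap B(z,R_{n,\kappa}(0))$ is a superset-approximation.

(iii) Let $\Psi^{sub}_{n,\kappa}:=\{z\}$ if $R_{n,\kappa}(0)=0$, and $\Psi^{sub}_{n,\kappa}:=\emptyset$ otherwise. This is a subset-approximation.

**Proof.** We use the empirical Bernstein inequality [11]. For i.i.d. $Y_i\in[0,1]$ with mean $\bar Y$ and unbiased sample variance $V_n$, with probability at least $1-\alpha$,

$$EY-\bar Y\le\sqrt{\frac{2V_n\log(2/\alpha)}{n}}+\frac{7\log(2/\alpha)}{3(n-1)}.$$

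Let $x$ attain the maximum in $R_0(b)$. This point is not random, and we may assume $t:=|x-z|>0$. Take $Y_i=\frac12-Z_i(x)/(2t)$ and $\alpha=e^{-\kappa}$. Then $\log(2/\alpha)\le2\kappa$ and $4t^2V_n\le2\sigma_n(x)^2$. Hence, with probability at least $1-e^{-\kappa}$,

$$f_n(x)-f_n(z)\le f_0(x)-f_0(z)+\beta_{n,\kappa}(x)\le b+\beta_{n,\kappa}(x).$$

This proves (i). Parts (ii) and (iii) follow from $\Psi_0\subset B(z,R_0(0))$. □

## 4 Estimation of the Growth Function

We first consider nonnegative sample functions. In the next three lemmas, $D,D_1,D_2,\dots$ are i.i.d. convex 1-Lipschitz functions on $\mathbb R^d$ which satisfy, for some $0<a\le1$ and $\rho>0$,

**(D)** $\quad D\ge0$, $\ D(0)=0$, $\ $ and $\ ED(x)\ge a|x|$ whenever $|x|\ge\rho$.

Let $\bar D:=\frac1m\sum_{i=1}^mD_i$. In Lemmas 2 and 3 we use subgradients of minimal norm, which are measurable.

The first lemma shows that $\bar D$ controls any single direction, whatever the dimension. Its proof uses subgradient steps in the manner of Polyak [14] and the hyperbolic cosine potential of Pinelis [13].

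**Lemma 2.** For $|v|\le1$ let $\zeta(v)\ge0$ be the smallest number such that

$$\langle v,x\rangle\le\frac4a\bar D(x)+2\rho+\zeta(v)|x|\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

Then $E\zeta(v)^2\le e^{-ma^2/8}$.

**Proof.** We may assume $v\ne0$. Put $\theta:=ma^2/8$ and $v_0:=v$. For $i=1,\dots,m$ define

$$e_i:=\frac{v_{i-1}}{|v_{i-1}|},\qquad G_i\in\partial D_i(\rho e_i),\qquad\eta_i:=\frac a{2\theta}\tanh(\theta|v_{i-1}|),\qquad v_i:=v_{i-1}-\eta_iG_i .$$

We have $\eta_i\le4/(ma)$ and $\eta_i\le a|v_{i-1}|/2$. In particular $v_i\ne0$.

Firstly, we show that $\zeta(v)\le|v_m|$. From $|v_i|\le(|v_i|^2+|v_{i-1}|^2)/(2|v_{i-1}|)$ we obtain

$$|v_i|\le|v_{i-1}|-\eta_i\langle G_i,e_i\rangle+\frac{\eta_i^2}{2|v_{i-1}|}\le|v_{i-1}|-\eta_i\langle G_i,e_i\rangle+\frac1m .$$

Hence $\sum_i\eta_i\langle G_i,e_i\rangle\le2$. The subgradient inequality and $D_i\ge0$ give $\langle G_i,x\rangle\le D_i(x)+\rho\langle G_i,e_i\rangle$. Since $v=v_m+\sum_i\eta_iG_i$, inequality (1) holds with $|v_m|$ in place of $\zeta(v)$.

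Now let $\phi(y):=\cosh(\theta|y|)-1$. The Hessian of $\phi$ has norm at most $\theta^2\cosh(\theta|y|)$. Put $t:=\theta|v_{i-1}|$. As $\theta\eta_i\le1/2$, this norm is at most $2\theta^2\cosh t$ on the segment from $v_{i-1}$ to $v_i$. Furthermore $\langle G_i,e_i\rangle\ge D_i(\rho e_i)/\rho$, whose conditional expectation is at least $a$. Taylor's formula yields

$$\begin{aligned}E[\phi(v_i)\mid D_1,\dots,D_{i-1}]&\le\phi(v_{i-1})-a\theta\eta_i\sinh t+(\theta\eta_i)^2\cosh t\\&=\phi(v_{i-1})-\frac{a^2}4\,\frac{\sinh^2t}{\cosh t}\ \le\ \Big(1-\frac{a^2}4\Big)\phi(v_{i-1}).\end{aligned}$$

Finally, $\phi(v_m)\ge\theta^2|v_m|^2/2$ and $\phi(v)\le\theta^2e^\theta/2$. Therefore $E|v_m|^2\le e^{\theta-ma^2/4}=e^{-ma^2/8}$. □

The second lemma deals with a single ball. It combines online gradient descent [20] with a martingale bound, as in [6].

**Lemma 3.** Let $ma^2\ge16$ and $|y|=R\ge2\rho$. With probability at least $1-e^{-ma/32}$ we have $\bar D\ge aR/8$ on $B(y,R/2)$.

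**Proof.** Put $y_1:=y$ and $\eta:=R/(2\sqrt m)$. Let $y_{i+1}$ be the projection of $y_i-\eta G_i$ onto the ball, where $G_i\in\partial D_i(y_i)$. For each $x$ in the ball,

$$|y_{i+1}-x|^2\le|y_i-x|^2-2\eta\,(D_i(y_i)-D_i(x))+\eta^2 .$$

Summation gives $\sum_iD_i(y_i)\le m\bar D(x)+R\sqrt m/2$.

The variables $Y_i:=D_i(y_i)/(2R)$ lie in $[0,1]$ and have conditional expectation at least $a/4$. Since $e^{-Y_i}\le1-(1-e^{-1})Y_i$, we obtain $E\exp(-\sum_iY_i)\le e^{-0.158ma}$. Hence $\sum_iY_i>ma/8$ with probability at least $1-e^{-ma/32}$. On this event $\bar D(x)\ge aR/4-R/(2\sqrt m)\ge aR/8$. □

We now use two independent averages $\bar D^{(1)},\bar D^{(2)}$ of $m$ functions each, and denote the corresponding quantities from Lemma 2 by $\zeta_1,\zeta_2$. The first average leaves a set of small mean width, and the second removes it. This passage from mean width to radius is modelled on the low $M^*$-estimate of convex geometry, cf. [12].

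**Lemma 4.** There is an absolute constant $0<c_1\le1/8$ with the following property. Let $ma^2\ge16$ and

$$\delta:=c_1\min\{1,\sqrt{ma/d}\},\qquad q:=\delta^{-2}e^{-ma^2/8}.$$

With probability at least $1-q-e^{-ma/64}$,

$$\bar D^{(1)}(x)+\bar D^{(2)}(x)\ge a(\delta|x|-\rho)\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

**Proof.** Put $R:=\rho/\delta$ and $K:=\{x:\ |x|=R,\ \bar D^{(1)}(x)\le a\rho\}$. By (1), every $x\in K$ and every unit vector $v$ satisfy

$$\langle v,x/R\rangle\le6\delta+\zeta_1(v).$$

By Lemma 2 and Markov's inequality, the average of $\zeta_1$ over the unit sphere is at most $\delta$ with probability at least $1-q$. Fix a first sample for which this is the case.

If $K\ne\emptyset$, a standard Gaussian vector $g$ satisfies

$$w:=E_g\sup_{x\in K}\langle g,x/R\rangle\le7\delta\sqrt d\le7c_1\sqrt{ma}.$$

By Sudakov's inequality [10, Theorem 3.18], a subset of $K/R$ with mutual distances at least $1/2$ has at most $e^{Cw^2}$ points. For small $c_1$, the set $K$ is therefore covered by at most $e^{ma/64}$ balls of radius $R/2$ with centres in $K$. We apply Lemma 3 to each ball. With conditional probability at least $1-e^{-ma/64}$ we get $\bar D^{(2)}\ge aR/8\ge a\rho$ on $K$.

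On this event, and also if $K=\emptyset$, the sum $\bar D^{(1)}+\bar D^{(2)}$ is at least $a\rho=a\delta R$ on the whole sphere of radius $R$. By convexity it is at least $a\delta|x|$ for $|x|\ge R$. For $|x|\le R$ the right-hand side of (2) is not positive. □

We return to the model of section 2.

**Theorem 1.** Assume (G), and let $n\ge CN^+$ be even. Then, with probability at least $1-e^{-\kappa}$,

$$R_{n,\kappa}(b)\le CA\Big(r+\frac bs\Big)\qquad\text{for all }b\ge0 .$$

**Proof.** We may assume $r>0$. Indeed, if $r=0$, then (G) holds for every $r'>0$, and the asserted events decrease to the required one as $r'\downarrow0$.

*Reduction to (D).* As in [5], we subtract centred subgradients at a solution $x_0\in\Psi_0$. By (G),

$$|x_0-z|\le r,\qquad0\le f_0(z)-\Phi_0\le sr .$$

Put $\tilde F:=F+2\operatorname{dist}(\cdot,\Gamma)$ and $\tilde f:=E\tilde F$. If $\Pi$ is the projection onto $\Gamma$, then $\tilde f(x)\ge f_0(\Pi x)+\operatorname{dist}(x,\Gamma)$. Consequently $x_0$ minimizes $\tilde f$ on $\mathbb R^d$. Using (G) and $s\le1$, we also obtain

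$$\tilde f(x_0+y)-\Phi_0\ge s(|y|-2r)\qquad\text{for all }y\in\mathbb R^d .$$

For finite convex integrands, every subgradient of the expectation is the expectation of a measurable selection of subgradients [15, Chapter 7]. Hence there is $\gamma=\gamma(F)$ with $3\gamma\in\partial\tilde F(x_0)$, $|\gamma|\le1$ and $E\gamma=0$. The function

$$D(y):=\tfrac16\big(\tilde F(x_0+y)-\tilde F(x_0)-3\langle\gamma,y\rangle\big)$$

is convex and 1-Lipschitz, and it satisfies (D) with $a:=s/12$ and $\rho:=4r$. For $x=x_0+y\in\Gamma$ we have

$$Z_i(x)=6D_i(y)+3\langle\gamma_i,y\rangle-T_i,\qquad T_i:=F_i(z)-F_i(x_0),\tag{3}$$

where $|T_i|\le r$ and $ET_i\le sr$.

*An event of high probability.* Split the indices into halves $I_1,I_2$ of size $m=n/2$. Let $\bar\gamma_k$ be the average of the $\gamma_i$ over $I_k$. Put $u_k:=\bar\gamma_k/|\bar\gamma_k|$, or $u_k:=0$ if $\bar\gamma_k=0$. We consider the following events:

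(a) Inequality (2) holds.

(b) $\frac1n\sum_iT_i\le2sr=6a\rho$.

(c) $|\bar\gamma_k|\le a/10$ for $k=1,2$.

(d) $\zeta_{3-k}(-u_k)\le\delta$ for $k=1,2$, and

$$\frac1n\sum_{k=1}^2\sum_{i\in I_k}\big(\zeta_{3-k}(\gamma_i)^2+\zeta_{3-k}(-\gamma_i)^2\big)\le\delta^2 .$$

Lemma 4 applies to (a). By Hoeffding's inequality, (b) fails with probability at most $e^{-ns^2/2}$. Its vector version [13] states that $|\bar\gamma_k|\ge t$ has probability at most $2e^{-mt^2/2}$, so (c) fails with probability at most $4e^{-ma^2/200}$. In (d), each function $\zeta_{3-k}$ is independent of its argument. By Lemma 2 and Markov's inequality, (d) fails with probability at most $4q$.

Since $ma^2\ge1$, we have $\delta^{-2}\le c_1^{-2}(1+sd)$. Thus (a)–(d) hold together with probability at least $1-e^{-\kappa}$, provided that

$$ns^2\ge C(\kappa+\log(1+sd)).\tag{4}$$

*Estimates on this event.* Fix $x=x_0+y\in\Gamma$ and put

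$$U:=\rho+\frac1a\big(\bar D^{(1)}(y)+\bar D^{(2)}(y)\big).$$

By (2) we have $|y|\le U/\delta$, and hence $|x-z|\le2U/\delta$. Together with (1) this gives

$$\langle v,y\rangle\le\big(4+\zeta_k(v)/\delta\big)U\qquad(|v|\le1,\ k=1,2).$$

From (c) and (d) we conclude

$$-\langle\bar\gamma_k,y\rangle\le\frac{aU}2,\qquad\Big(\frac1n\sum_i\langle\gamma_i,y\rangle^2\Big)^{1/2}\le5U .$$

Averaging (3) and using (b), we obtain

$$f_n(x)-f_n(z)\ge3a(U-\rho)-\tfrac32aU-6a\rho=\tfrac32aU-9a\rho.\tag{5}$$

Because $0\le D_i(y)\le|y|$, we have $\frac1n\sum_iD_i(y)^2\le|y|\,aU\le aU^2/\delta$. Hence (3) and $r\le U$ yield $\sigma_n(x)\le(6\sqrt{a/\delta}+16)U$. It follows that

$$\beta_{n,\kappa}(x)\le aU\Big(18\sqrt{\frac{\kappa}{na\delta}}+48\sqrt{\frac{\kappa}{na^2}}+\frac{38\kappa}{na\delta}\Big).$$

Now $na\delta\ge c\min\{ns,(ns)^{3/2}d^{-1/2}\}$. For $n\ge CN$ with $C$ large, the bracket is therefore at most $1/2$. This is the only place where the cube root is needed.

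If $x$ satisfies $f_n(x)-f_n(z)\le b+\beta_{n,\kappa}(x)$, then (5) gives $U\le b/a+9\rho=12b/s+36r$. The assertion follows from $|x-z|\le2U/\delta$ and $\delta\ge c_1/(5A)$. □

The theorem applies without any growth assumption once the candidate is nearly optimal.

**Corollary.** Let $0<b\le R_0(b)$ and $f_0(z)\le\Phi_0+b$. Put $s:=b/R_0(b)$, and let $n\ge CN^+$ be even. Then, with probability at least $1-2e^{-\kappa}$,

$$R_0(b)\le R_{n,\kappa}(b)\le CA\,R_0(b).$$

**Proof.** Write $R=R_0(b)$. For $|x-z|>R$, convexity along the segment from $z$ to $x$ gives $f_0(x)-f_0(z)\ge s|x-z|$. For $|x-z|\le R$ we have $f_0(x)-f_0(z)\ge-b\ge s(|x-z|-2R)$. Thus (G) holds with $r=2R$, and we apply Lemma 1 and Theorem 1. □

## 5 Subset-Approximations for the Solution Set

A valid procedure has to allow for functions that occur too rarely to be observed. The following lemma expresses this classical idea of Bahadur and Savage [2].

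**Lemma 5.** Let $\lambda:=\kappa/(2n)$ and $H\in\mathcal F$. Let $P_H$ be the mixture of $P$ and the point mass at $H$ with weights in the ratio $1:\lambda$. The objective function of $P_H$ is a positive multiple of $f_0+\lambda H$, and every event $B$ satisfies

$$P^n(B)\le e^{\kappa/2}P_H^n(B).$$

**Proof.** The first assertion is immediate. The second follows from $P\le(1+\lambda)P_H$ and $(1+\lambda)^n\le e^{\kappa/2}$. □

**Theorem 2.** (i) Let $\kappa\ge3$. Assume that some subset-approximation based on $n$ observations is nonempty with probability at least $1/2$ under $P$. Then $\Psi_0$ consists of one point $x_0$, and

$$f_0(y)\ge\Phi_0+\frac{\kappa}{2n}|y-x_0|\qquad\text{for all }y\in\Gamma .$$

(ii) Let $n$ be even and let $2n$ observations be given. Choose $z$ as a measurable solution of the approximate problem for the first $n$ of them. Form $\Psi^{sub}_{n,\kappa}$ and $\Psi^{sup}_{n,\kappa}$ from the others. These sets are a subset- and a superset-approximation. If the true problem has a sharp minimum with slope $s$ and $n\ge CN^+$, then

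$$\Psi^{sub}_{n,\kappa}=\Psi_0=\Psi^{sup}_{n,\kappa}$$

with probability at least $1-2e^{-\kappa}$.

**Proof.** (i) For $y\in\Gamma$ let $M_y$ be the set of minimizers of $f_0+\lambda|\cdot-y|$ on $\Gamma$. Lemma 5 with $H=|\cdot-y|-|y|$ gives

$$P^n\{\Psi^{sub}\not\subset M_y\}\le e^{-\kappa/2}<1/4 .$$

Choose $x_0\in\Psi_0$; then $M_{x_0}=\{x_0\}$. With positive probability, $\Psi^{sub}$ is nonempty and contained in both $M_{x_0}$ and $M_y$. Hence $x_0\in M_y$, which implies $f_0(x_0)+\lambda|x_0-y|\le f_0(y)$.

(ii) Validity follows from Lemma 1 by conditioning on $z$. Let $x_0$ be the sharp minimum. We apply Theorem 1 with the fixed candidate $x_0$ and $r=b=0$ to each of the two samples. With probability at least $1-2e^{-\kappa}$, both radii vanish. For the first sample this means $f_n(x)>f_n(x_0)$ for all $x\in\Gamma\setminus\{x_0\}$, so that $z=x_0$. For the second sample it gives the assertion. □

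Inequality (5) used only condition (4). Letting $r\downarrow0$ there, we see that under (4) a sharp minimum already solves the approximate problem uniquely, with probability at least $1-e^{-\kappa}$. The next section shows that in high dimension no method can confirm this until much later.

## 6 Lower Bounds

Throughout this section $\Gamma=B(0,1)$, $z=0$, $\kappa\ge3$ and $0<s\le1/10$. The objective function of a distribution $Q$ is denoted by $f^Q$.

Following Feldman [7], we index sample functions by random subsets of a large system of vectors. Here the expectation must in addition grow in every direction. We achieve this by a splitting in the spirit of Kashin [9].

**Lemma 6.** There is an absolute constant $C_1$ with the following property. Let $M\in\mathbb N$ and $\tau:=\min\{1,C_1\sqrt{\log(eM)/d}\}$. Then there are unit vectors $w_1,\dots,w_M$ and nonnegative, positively homogeneous functions $h_V\in\mathcal F$, $V\subset\{1,\dots,M\}$, such that

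$$h_V(w_j)\le\tau\quad(j\in V),\qquad h_V(x)+h_{V^c}(x)\ge\frac{|x|}5\quad(x\in\mathbb R^d).$$

**Proof.** For $\tau=1$ take $h_V=|\cdot|$. Otherwise put $k:=\lceil4/\tau^2\rceil$, so that $k\log(eM)\le5d/C_1^2$.

We use the restricted isometry property of random sign matrices [3]. If $k\log(eM)\le cd$, there is a $d\times M$ matrix $W$ with entries $\pm d^{-1/2}$ such that $\frac12|u|\le|Wu|\le\frac32|u|$ for all $u$ with at most $k$ nonzero entries. This applies if $C_1$ is large. Let the $w_j$ be the columns of $W$.

As in [4], split an arbitrary $u\in\mathbb R^M$ into blocks $u^0,u^1,\dots$ of $k$ entries, in decreasing order of modulus. Then $\sum_{l\ge1}|u^l|\le\|u\|_1/\sqrt k\le\tau\|u\|_1/2$, and consequently

$$\tfrac12|u|-\tau\|u\|_1\le|Wu|\le2|u|+\tau\|u\|_1.\tag{6}$$

Define

$$h_V(x):=\min\{|x-Wu|+\tau\|u\|_1:\ \operatorname{supp}u\subset V\}.$$

This function is nonnegative, convex, positively homogeneous and 1-Lipschitz, and $h_V(w_j)\le\tau$ for $j\in V$. Let $u$ and $u'$ attain the minima for $h_V(x)$ and $h_{V^c}(x)$. Their supports are disjoint, so (6) gives

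$$|u|\le|u-u'|\le2|W(u-u')|+2\tau\|u-u'\|_1\le2\big(h_V(x)+h_{V^c}(x)\big).$$

By (6) again, $|x|\le|x-Wu|+|Wu|\le h_V(x)+2|u|\le5\big(h_V(x)+h_{V^c}(x)\big)$. □

Let $p:=10s$, $M:=\lceil25e^{np}\rceil$ and $r\ge0$. We define a distribution $P$ as follows. With probability $1-p$, the sample function is $0$. With probability $p$, it is $(h_V-r/10)_+$, where $V$ is a uniformly random subset of $\{1,\dots,M\}$. The distribution $Q_j$ is defined in the same way, with $V$ uniform among the sets containing $j$. We regard $V$ as observed, which can only help the statistician.

**Lemma 7.** (i) $P$ satisfies (G), and $0$ is a solution under $P$.

(ii) $f^{Q_j}\ge0$ and $f^{Q_j}(w_j)\le s(10\tau-r)_+$.

(iii) Every event $B$ satisfies $P^n(B)\le\max_jQ_j^n(B)+1/10$.

(iv) If $ns\ge1$, then $\tau\le C_2/A$ with an absolute constant $C_2$.

**Proof.** All sample functions are nonnegative and vanish at $0$. Since $V$ and $V^c$ have the same law under $P$, Lemma 6 gives $Eh_V(x)\ge|x|/10$. This proves (i). Part (ii) follows from $h_V(w_j)\le\tau$.

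For one observation, the density of $Q_j$ with respect to $P$ is $2\cdot\mathbf 1\{j\in V\}$ if a set $V$ is drawn, and $1$ otherwise. Hence the densities $L_j:=dQ_j^n/dP^n$ satisfy $EL_jL_l=1$ for $j\ne l$ and $EL_j^2=(1+p)^n$. Their average has variance at most $e^{np}/M\le1/25$. The total variation distance between $P^n$ and $\frac1M\sum_jQ_j^n$ is thus at most $1/10$, which proves (iii).

Part (iv) follows from $\log(eM)\le15ns$. □

**Theorem 3.** (i) If $n\le cN$, there is a distribution with a sharp minimum of slope $s$ at $0$ for which the following holds, in each case with probability at least $1/2$:

- any given subset-approximation is empty;
- any given superset-approximation has diameter at least $1$;
- any given upper estimate for $R_0(b)$, $b\ge0$, is at least $1$.

(ii) Let $r,b\ge0$ and $A(r+b/s)\ge C$. There is a distribution satisfying (G) under which any given upper estimate for $R_0(b)$ is at least $1$ with probability at least $1/2$. If $b=0$, any given superset-approximation has diameter at least $1$ with probability at least $1/2$.

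**Proof.** Consider the events

$$B_1:=\{0\in\Psi^{sub}\},\qquad B_2:=\{\Psi^{sup}\text{ misses the unit sphere}\},\qquad B_3:=\{\hat R<1\}.$$

(i) Call $Q$ *remote* if $f^Q$ is positively homogeneous and takes a negative value. All its solutions then lie on the unit sphere. Hence each event $B\in\{B_1,B_2,B_3\}$ satisfies $Q^n(B)\le e^{-\kappa}$ for every remote $Q$.

It suffices to find $P$, with a sharp minimum of slope $s$ at $0$, such that $P^n(B)\le1/3$. Indeed, under such a $P$, each of the relations $\Psi^{sub}\subset\{0\}$ and $0\in\Psi^{sup}$ fails with probability at most $e^{-3}$, and $1/3+e^{-3}<1/2$. We distinguish two cases.

(a) Let $n\le\kappa/(20s^2)$. Let $P$ give the probabilities $(1+s)/2$ and $(1-s)/2$ to the functions $|x|$ and $-x_1$, respectively. Let $Q$ interchange these probabilities. Then $f^P(x)\ge s|x|$, and $Q$ is remote. Moreover,

$$\int\Big(\frac{dP}{dQ}\Big)^2dQ=1+\frac{4s^2}{1-s^2}\le e^{5s^2}.$$

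The Cauchy–Schwarz inequality gives $P^n(B)\le(e^{-\kappa}e^{5ns^2})^{1/2}\le e^{-9/8}<1/3$.

(b) Let $n>\kappa/(20s^2)$. Then $ns\ge1$, and for $c\le1/40$ the assumption implies $ns\le2c(d\kappa^2)^{1/3}$. Take the distributions of Lemma 7 with $r=0$. For small $c$,

$$f^{Q_j}(w_j)\le\frac{10C_2(ns)^{3/2}}{n\sqrt d}\le10C_2(2c)^{3/2}\,\frac\kappa n<\frac\kappa{2n}.$$

Thus mixing $Q_j$ with $H=-\langle w_j,\cdot\rangle$ as in Lemma 5 produces a remote distribution. That lemma gives $Q_j^n(B)\le e^{-\kappa/2}$. By Lemma 7, $P^n(B)\le e^{-3/2}+1/10<1/3$.

(ii) If $n\le\kappa/(20s^2)$, the distribution from case (a) has the required properties. Otherwise $ns\ge1$, and we use Lemma 7 with the given $r$.

For $C\ge10C_2$ we have $10\tau\le r+b/s$, and therefore $f^{Q_j}(w_j)\le b$. So $R_0(b)=1$ under each $Q_j$, and $P^n(B_3)\le e^{-\kappa}+1/10<1/3$. If $b=0$, then $w_j$ is a solution under $Q_j$, and the same bound holds for $B_2$. Since $0$ is a solution under $P$, we conclude as in (i). □

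For $r=0$ and $b=Cs/A$, part (ii) yields a problem with $R_0(b)\le C/A$ on which every upper estimate is at least $1$ with probability at least $1/2$. The factor $A$ in Theorem 1 therefore has the optimal order over the class (G). In particular, a guaranteed factor $K$ requires at least the order $d/(K^2s)$ observations. For $b=0$, part (ii) shows that the radius $Ar$ of the superset-approximation has the optimal order as well.

The dependence of $\beta_{n,\kappa}$ on the data is essential. Suppose we used the level $\sqrt{2\kappa/n}\,|x-z|$ given by Hoeffding's inequality. Take $P$ from Lemma 7 with $r=0$ and $ns\ge1$. By Lemma 7(iii), with probability at least $9/10$ some index $j$ lies in all observed sets $V$. With probability at least $2/3$, at most $3np$ sets are drawn. If both occur, then $f_n(w_j)\le30C_2s\sqrt{ns/d}$. Hence for $1/s\le n\le c\sqrt{\kappa d}\,s^{-3/2}$ this relaxation returns the radius $1$ with probability at least $1/2$. It needs at least the order $\sqrt d$ where $d^{1/3}$ suffices.

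For $\kappa\ge3$ and $s\le1/10$, Theorems 2 and 3 determine the worst-case sample size for nonempty subset-approximations up to an absolute constant whenever $N^+$ and $N$ have the same order. In the remaining range, we have not determined whether the additive term $\log(1+sd)/s^2$ is needed.
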